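\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bx}{\mathbf x}
\newcommand{\bt}{\mathbf t}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Presentation Dependence in Term Coding:\\
Intervals of Exponents and a Sharp Percolation Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
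\maketitle

\begin{abstract}
The Term Coding exponent $\alpha(\Gamma)$ of a finite system of identities can change when the system is
replaced by a logically equivalent one. We determine how far it can change. Let $\Gamma$ be a system in $m$
variables that has a model, possibly infinite, with more than one element. For each $v\ge m$, the exponents of
the equivalent systems in $v$ variables form a dense subset of an interval $[\beta_v,v]$. Either $\beta_v=v$
for all $v$, or the sequence $(\beta_v)$ is bounded. Indeed, if $\alpha(\Gamma)=b<m$, then
$\beta_v\le1/\theta$, where $\theta\in(0,1]$ solves $b\theta=1-(1-\theta)^m$. We construct systems showing
that this constant is optimal for every $m\ge2$ and every rational $b\in(1,m)$. More generally, we
characterise the possible sequences $(\beta_v)$, up to uniform approximation, by a percolation inequality on
finite trees. The first alternative does not imply the existence of a nontrivial finite model, and it is
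undecidable which alternative holds.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{From one presentation to all presentations}

Let $\Gamma$ be a finite system of term equations in variables $x_1,\dots,x_v$. Riis's Term Coding
\cite{Riis} studies $S_n(\Gamma)$, the greatest number of solutions that $\Gamma$ can have in an algebra with
$n$ elements. His sandwich theorem shows that the \emph{exponent}
\[
  \alpha(\Gamma):=\lim_{n\to\infty}\log_n S_n(\Gamma)
\]
exists and is the guessing number of a labelled game. If the equations hold identically in a finite algebra
with at least two elements, then its direct powers give $\alpha(\Gamma)=v$. One might therefore hope that
$v-\alpha(\Gamma)$ measures how badly the identities fail on finite sets.

However, the exponent belongs to the equations as they are written. Riis gives two logically equivalent
systems with exponents $2$ and $8$ \cite[Proposition~8.6]{Riis}, and asks for a systematic theory of this
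presentation dependence \cite[Section~10]{Riis}. In his example each exponent equals the number of variables,
and the identities have only one-element models. The example leaves open what happens when the number of
variables is fixed and the identities have nontrivial models. That is the subject of this paper.

\subsection{A first example: pairing functions}
\label{subsec:pairing}

The identities
\begin{equation}\label{eq:pair}
  l(p(x,y))=x,\qquad r(p(x,y))=y
\end{equation}
say that $p$ is a pairing function (compare \cite{JT}). In any algebra, $p$ is injective on the solution set.
Hence there are at most $n$ solutions, and the diagonal attains this bound. Now exchange the names of the
variables in the second identity:
\begin{equation}\label{eq:pair2}
  l(p(x,y))=x,\qquad r(p(y,x))=x.
\end{equation}
Split the alphabet into halves $A_1,A_2$, let $l$ and $r$ be the identity, and let $p$ return an argument
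lying in $A_1$ whenever there is one. Every pair in $A_1\times A_2$ solves \eqref{eq:pair2}. The exponent has
thus moved from $1$ to $2$.

Our results show that every real number in between is a limit of exponents of two-variable systems equivalent
to \eqref{eq:pair}. With $v$ variables the same holds for the whole of $[1,v]$.

\subsection{Scope and results}

We treat finite systems over finite single-sorted signatures. Call $\Gamma$ \emph{consistent} if it holds
identically in some algebra, finite or infinite, with at least two elements. A \emph{presentation} of $\Gamma$
is a finite system in the same signature with the same models. Let $\beta_v(\Gamma)$ be the infimum of the
exponents of the finite systems in $v$ variables implied by $\Gamma$. We call $(\beta_v)_{v\ge1}$ the
\emph{profile} of $\Gamma$. For consistent $\Gamma$ in $m$ variables we prove the following.

\begin{enumerate}[leftmargin=2.2em]
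\item \textbf{The exponents fill an interval.} For every $v\ge m$, the exponents of the presentations in $v$
variables form a dense subset of $[\beta_v,v]$ that contains $v$ (Theorem~\ref{thm:interval}).

\item \textbf{Any deficiency makes the profile bounded.} Either $\beta_v=v$ for all $v$, or
$\sup_v\beta_v<\infty$. If $\alpha(\Gamma)=b<m$, then for all $v$
\[
  \beta_v\ \le\ \frac1\theta\ \le\ \frac{\binom m2}{m-b},
  \qquad\text{where }\theta\in(0,1]\text{ solves } b\theta=1-(1-\theta)^m .
\]
The constant $1/\theta$ is best possible for every $m\ge2$ and every rational $b\in(1,m)$
(Theorem~\ref{thm:dichotomy}).

\item \textbf{Percolation gives all the constraints.} Take a finite rooted tree whose leaves carry labels from
$\{1,\dots,v\}$. Open each internal vertex with $k$ children independently with probability $1/\beta_k$. Then
the expected number of distinct labels reached from the root is at most $v/\beta_v$. Conversely, every
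sequence of reals $\ge1$ with this property is a uniform limit of profiles of consistent systems, with no
restriction on their numbers of variables (Theorem~\ref{thm:profile}).
\end{enumerate}

Thus, for consistent systems, the deficiency $v-\alpha$ is an invariant of the identities only when it always
vanishes. In every other case the ratios $\alpha/v$ of the presentations are dense in $[0,1]$.

\subsection{Relation to prior work and precise contribution}

We use the normal form and the sandwich theorem of \cite{Riis}. The sequel \cite{Riis2} concerns decision
problems for dispersion. The only earlier result we know on the exponents of equivalent presentations is
Riis's example quoted above.

The entropy formula for a single exponent (Lemma~\ref{lem:entropy}) is a standard use of type classes; see
Chan and Yeung \cite{CY} and, for functional dependencies, Gogacz and Toru\'nczyk \cite{GT}. Our lower bounds
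use fractional packings of complements of closed sets, as in the work of Dvir, Gopi, Gu and Wigderson on
spanoids \cite{DGGW}.

The closest relatives of our dichotomy are the gap amplification theorems for index and network coding of
Blasiak, Kleinberg and Lubetzky \cite{BKL}, Lovett \cite{Lovett}, and Braverman, Garg and Schvartzman
\cite{BGS}. They compose instances so that gaps multiply. The analogue here is the estimate
$\beta_{m^d}\le b^d$, which is the special case of our tree inequality for a complete tree with distinct
labels. Repeating labels replaces this power law by a constant. The dichotomy also resembles the alternative,
for regular rings, between having a rank function and having a free module that is a summand of one of smaller
rank \cite{GH}. Our contribution is the interval theorem, the tree inequality, and the construction showing
that this inequality cannot be improved.

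\subsection{Organisation}

Section~\ref{sec:pres} fixes the terminology, and Section~\ref{sec:entropy} expresses the profile through
entropy on free algebras. Section~\ref{sec:interval} proves the interval theorem.
Section~\ref{sec:perc} proves the tree inequality, and Section~\ref{sec:extremal} constructs systems that
nearly attain it. Section~\ref{sec:main} combines these two results. Section~\ref{sec:cases} contains three
case studies.

\section{Presentations and partial algebras}
\label{sec:pres}

\subsection{The profile}

Write $[v]=\{1,\dots,v\}$. A \emph{system in $v$ variables} is a finite set of equations with variables among
$\bx=(x_1,\dots,x_v)$. Its solutions in an algebra $A$ are counted in $A^v$. A \emph{model} is an algebra in
which every assignment is a solution. We write $\Gamma\models\Delta$ if $\Delta$ uses the signature of
$\Gamma$ and every model of $\Gamma$ is a model of $\Delta$.

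\begin{definition}[Profile]
For $v\ge1$ put
\[
  \beta_v(\Gamma):=\inf\{\alpha(\Delta):\ \Delta\text{ is a system in $v$ variables and }\Gamma\models\Delta\}.
\]
\end{definition}

Suppose that $\Gamma$ has at most $v$ variables. For $\Delta$ as in the definition, $\Gamma\cup\Delta$ is a
presentation of $\Gamma$ with exponent at most $\alpha(\Delta)$. So in this case $\beta_v$ is also the infimum
over presentations in $v$ variables.

From now on $\Gamma$ is consistent, and $F_v$ is its free model on $x_1,\dots,x_v$. Consistency means that no
term omitting $x_i$ equals $x_i$ in $F_v$.

\subsection{Normal forms as partial algebras}

A \emph{partial algebra} is a set $P$ with a collection of \emph{entries} $f(p_1,\dots,p_k)=p$, at most one
for each left-hand side. The $p_i$ are the \emph{arguments} of the entry and $p$ is its \emph{value}. An
algebra is a partial algebra with no missing entries. A \emph{homomorphism} sends entries to entries. The
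\emph{closure} $\cl S$ is the least superset of $S$ that contains the value of an entry whenever it contains
all its arguments. If $\cl S=P$, then $S$ \emph{generates} $P$.

A finite partial algebra is the same thing as a collision-free normal-form instance in the sense of
\cite{Riis}. We use two results from that paper.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item \cite[Proposition~3.2]{Riis} Each system $\Delta$ in $v$ variables has a finite partial algebra
$P_\Delta$, generated by the images of $x_1,\dots,x_v$, such that an assignment in an algebra $A$ solves
$\Delta$ if and only if it extends to a homomorphism $P_\Delta\to A$. (The proof does not use finiteness
of $A$.)
\item \cite[Corollary~6.3]{Riis} The exponent of a finite partial algebra $P$ is
$\alpha(P)=\sup_{n\ge2}\log_nW_n(P)$. Here $W_n(P)$ is the largest size of a set $W\subseteq[n]^P$ on which,
for each entry, the value coordinate is a function of the argument coordinates. Moreover
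$\alpha(\Delta)=\alpha(P_\Delta)$.
\end{enumerate}

Conversely, let $P$ be finite and generated by distinct elements $x_1,\dots,x_v$. Name each element by a term
that evaluates to it, naming each generator by itself, and write the entries as equations. This gives a system
$\Delta_P$ in $v$ variables. Its solutions are the assignments that extend to homomorphisms from $P$, so
$\alpha(\Delta_P)=\alpha(P)$. Also, $\Gamma\models\Delta_P$ if and only if some homomorphism $P\to F_v$ fixes
the generators.

\section{Entropy on free algebras}
\label{sec:entropy}

\subsection{Compatible entropy functions}

A set function on a finite set is \emph{almost entropic} if it is a limit of joint entropy functions of
finite-valued random variables. We write $h(S\mid T)=h(S\cup T)-h(T)$.

\begin{definition}[Compatible functions]
For a partial algebra $P$, let $\HH(P)$ consist of the functions $h$ on the finite subsets of $P$ that are
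almost entropic on every finite set and satisfy $h(p\mid p_1,\dots,p_k)=0$ for every entry
$f(p_1,\dots,p_k)=p$. Put $\norm h:=\sup_{p\in P}h(p)$.
\end{definition}

Almost entropic functions form a convex cone \cite{ZY}, so $\HH(P)$ is a convex cone. It is closed under
conditioning $h\mapsto h(\,\cdot\mid T)$, because a conditional entropy is an average of entropies. Its members
pull back along homomorphisms, and they satisfy $h(p\mid S)=0$ for $p\in\cl S$. They also satisfy Shearer's
inequality \cite{CGFS}: if every element of $U$ lies in at least $\ell$ of the subsets $U_1,\dots,U_K$, then
\begin{equation}\label{eq:shearer}
  \ell\,h(U)\le h(U_1)+\dots+h(U_K).
\end{equation}

\begin{definition}[Carrier]
A set $C\subseteq P$ is a \emph{carrier} if every entry with its value in $C$ has an argument in $C$.
Equivalently, $P\setminus C$ equals its closure.
\end{definition}

Place one shared fair bit on the elements of a carrier and a constant on all other elements. The resulting
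entropy function lies in $\HH(P)$. By convexity, a random carrier $C$ gives
\begin{equation}\label{eq:carrier}
  h_C(S):=\PP(S\cap C\ne\emptyset),\qquad h_C\in\HH(P).
\end{equation}
For example,
\[
  N_i:=F_v\setminus\cl{\{x_j:j\ne i\}}
\]
is a carrier of $F_v$ that contains $x_i$ and no other generator.

\subsection{The profile as a best constant}

\begin{lemma}[Entropy formula]
\label{lem:entropy}
For a finite partial algebra $P$,
\[
  \alpha(P)=\max\{h(P):\ h\in\HH(P),\ \norm h\le1\}.
\]
\end{lemma}

\begin{proof}
The maximum exists by compactness. The uniform distribution on a set $W$ as in (R2), with entropy in base $n$,
shows that the maximum is at least $\alpha(P)$.

Conversely, fix a feasible $h$ and $\eta>0$. Choose random variables $(X_p)_{p\in P}$ with rational
probabilities whose joint entropies, in bits, are within $\eta$ of $h$. Let $N$ be a large multiple of the
denominators. Let $W$ be the set of sequences of $N$ outcomes having exactly this empirical distribution,
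viewed as words indexed by $P$. Its projection $W_S$ to $S\subseteq P$ has $2^{N(H(X_S)+o(1))}$ elements.

Consider an entry with argument set $S$ and value $p$. Permuting the $N$ positions shows that the fibres of
$W_{S\cup\{p\}}\to W_S$ have equal size, and this size is at most $2^{3\eta N}$. For each value on $S$, keep
only the words that have the most frequent value at $p$. Do this for each entry in turn, counting among the
surviving words. Each step loses a factor of at most $2^{3\eta N}$. What remains is a set as in (R2), with
at least $2^{N(h(P)-O(\eta))}$ words, over an alphabet of size $\lceil2^{N(1+2\eta)}\rceil$. Let $\eta\to0$.
\end{proof}

\begin{proposition}[Best constant]
\label{prop:constant}
Let $\Gamma$ be consistent and $v\ge1$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item If $A$ is a model of $\Gamma$ and $h\in\HH(A)$ has $\norm h<\infty$, then
$h(a_1,\dots,a_v)\le\beta_v\norm h$ for all $a_1,\dots,a_v\in A$.
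\item Some $h\in\HH(F_v)$ has $\norm h\le1$ and $h(\bx)=\beta_v$.
\item We have $1\le\beta_v\le v$. If some model has $v$ disjoint nonempty carriers, then $\beta_v=v$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We may assume $\norm h=1$. If $\Gamma\models\Delta$, then $(a_1,\dots,a_v)$ extends to a homomorphism
$P_\Delta\to A$. Pull $h$ back and apply Lemma~\ref{lem:entropy} to get
$h(a_1,\dots,a_v)\le\alpha(\Delta)$.

(b) Let $P_d\subseteq F_v$ consist of the values of the terms of depth at most $d$, with all entries among
them. Then $\Gamma\models\Delta_{P_d}$, so some $h_d\in\HH(P_d)$ has $\norm{h_d}\le1$ and
$h_d(\bx)\ge\beta_v$. Since $F_v$ is countable, a subsequence converges on every finite set. Its limit has the
required properties, with equality by (a).

(c) The upper bound is trivial. For the lower bound apply (a) to $h_{N_1}$. For the last assertion apply (a) to
the sum of the functions \eqref{eq:carrier} of the given carriers.
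\end{proof}

\section{Dilution and the interval theorem}
\label{sec:interval}

We now show how to raise the exponent in small steps without changing the models or the number of variables.
Until Theorem~\ref{thm:interval}, assume that $\Gamma$ has at most $v$ variables and that $\beta_v<v$. Then
$v\ge2$. The algebra $F:=F_v$ is infinite, since a nontrivial finite model would force $\beta_v=v$.

\subsection{An absorbing term}

\begin{lemma}[Absorption]
\label{lem:absorb}
There is a term $x*y$, containing both $x$ and $y$, such that $\Gamma\models x*y=x$. Its syntax tree has a path
from the root to an occurrence of $x$ with the following property: the first subterm $g(x)$ on the path that
omits $y$ satisfies $g(x_i)\in N_i$ for every $i\in[v]$.
\end{lemma}

\begin{proof}
Let $C_i$ consist of the elements of $F$ all of whose representing terms have variable set exactly $\{x_i\}$.
These sets are disjoint. They are carriers, because if $f(t_1,\dots,t_k)$ has variable set $\{x_i\}$, then so
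does some $t_j$. By Proposition~\ref{prop:constant}(c), some $C_i$ is empty. Thus $x_i$ equals a term whose
variable set is not $\{x_i\}$. By consistency this term contains $x_i$, so it also contains another variable.
Substitute $x$ for $x_i$ and $y$ for all the other variables to obtain $x*y$.

The value of $x_1*x_2$ lies in the carrier $N_1$. We can therefore descend from the root through subterms with
values in $N_1$, and the descent must end at $x_1$. This gives $g(x_1)\in N_1$. The other indices follow by
symmetry.
\end{proof}

Fix this term and this path, and call the path the \emph{spine}.

\subsection{Diagrams and links}

\begin{definition}[Diagram and load]
A \emph{diagram} is a finite partial algebra $P$, generated by distinct elements $x_1,\dots,x_v$, such that
$\Delta_P$ is a presentation of $\Gamma$ and every $g(x_i)$ is defined in $P$. It has \emph{load at most $w$}
if there are random carriers $C_1,\dots,C_v$ with
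\[
  C_i\cap\{x_1,\dots,x_v\}=\{x_i\},\qquad g(x_i)\in C_i,\qquad
  \sum_{i=1}^v\PP(p\in C_i)\le w\quad(p\in P).
\]
\end{definition}

A diagram has a homomorphism $\pi:P\to F$ fixing the generators. The carriers $\pi^{-1}(N_i)$ show that every
diagram has load at most $v$. A diagram of load at most $1$ has exponent $v$, by Lemma~\ref{lem:entropy}
applied to $\sum_ih_{C_i}$.

To evaluate a term \emph{freely} in a partial algebra, work upwards from the leaves and, whenever a required
entry is missing, add it with a new element as its value. Homomorphisms into algebras extend uniquely over such
additions. Hence evaluating the $g(x_i)$ freely turns the normal form of any presentation in $v$ variables
into a diagram with the same exponent.

We need one observation about free evaluation. If a subterm receives a newly created value, then every subterm
above it receives a value created still later. In that case the value of the whole term is the last element
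created, and it is not an argument of any entry. We may then \emph{redirect} the evaluation to an existing
element $q$: delete that last element and make $q$ the value of its entry. No left-hand side changes, so the
result is still a partial algebra.

\paragraph{Links.}
Let $P$ be any finite partial algebra with a homomorphism $\pi:P\to F$. Let $S\subseteq P$ be such that
$\pi(S)$ contains all the generators of $F$. Let $p_1,\dots,p_r\in S$ be such that each $g(p_l)$ is defined,
and let $q\in P$ satisfy $\pi(q)=\pi(p_1)$. A \emph{link $p_1,\dots,p_r\to q$ over $S$} is added as follows.

Since $F$ is infinite, the finite set $\cl S$ is not an algebra. Add a missing entry with arguments in $\cl S$
and a new value $z$. Evaluate
\[
  p_1*(p_2*(\cdots*(p_r*z)\cdots))
\]
freely. As $z$ was not an argument of any entry, every subterm properly containing $z$ receives a new value.
Redirect the evaluation to $q$. The homomorphism $\pi$ extends, because $x*y=x$ holds in $F$. Afterwards
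$q\in\cl S$.

Consider the subterms strictly between the root and the occurrence of $g(p_l)$ on the spine of the $l$th
product. (If that product occurs several times, fix one occurrence.) Their values form the $l$th \emph{track}
of the link. These subterms contain $z$, so each element of a track is new and is the value of exactly one
entry.

\subsection{Dilution}

\begin{lemma}[Dilution]
\label{lem:dilute}
Let $P$ be a diagram of load at most $w$, and let $K\ge2$ be an integer. There is a diagram $P'$ with
\[
  \alpha(P')\le\frac K{K-1}\,\alpha(P)
  \qquad\text{and load at most}\qquad
  \max\Bigl\{1,\frac{K-1}K\,w\Bigr\}.
\]
\end{lemma}

\begin{proof}
The idea is to split each variable into $K$ shares and to use $K$ copies of $P$, each of which handles all the
shares but one.

\smallskip
\noindent\emph{Step 1: copies and shares.}
Take copies $P^1,\dots,P^K$ of $P$, identified along $\cl\emptyset$ and otherwise disjoint. Their union is a
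partial algebra, and $\pi$ is defined on it. Write $x_i^j$ for the copy of $x_i$ in $P^j$. Add new elements
$x_i$ and $a_i^l$, for $i\in[v]$ and $l\in[K]$, and let $\pi$ send them to the generator $x_i$ of $F$.
Evaluate $g$ freely at each of these new elements $p$. The values along the spine from $p$ to $g(p)$,
inclusive, form the \emph{stem} of $p$. Distinct stems are disjoint.

\smallskip
\noindent\emph{Step 2: the absorption law.}
Evaluate $x_1*x_2$ freely. No earlier entry combines an element built from $x_1$ with one built from $x_2$.
Hence all subterms containing both variables receive new values. Redirect the evaluation to $x_1$, and define
its track from $g(x_1)$ as for a link.

\smallskip
\noindent\emph{Step 3: links.}
For every $i\in[v]$ add the following links, and call the result $P'$:
\begin{enumerate}[label=(\roman*),leftmargin=2.6em]
\item $x_i\to x_i^j$ over $\{x_1,\dots,x_v\}$, for all $j$;
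\item $x_i^j\to a_i^l$ over $P^j$, for all $j\ne l$;
\item $a_i^1,\dots,a_i^K\to x_i$ over the set $U$ of all the shares $a_{i'}^l$.
\end{enumerate}

\smallskip
\noindent\emph{$P'$ is a diagram.}
By (i) and (ii), $x_1,\dots,x_v$ generate $P'$. The homomorphism $\pi$ shows that $\Gamma\models\Delta_{P'}$.
Conversely, let $A$ be a model of $\Delta_{P'}$. By Step~2, $x*y=x$ holds identically in $A$. Any assignment in
$A^v$ extends to a homomorphism $P'\to A$, and by (i) this homomorphism agrees on $x_i$ and $x_i^1$. Its
restriction to $P^1$ shows that the assignment solves $\Delta_P$. So $A$ is a model of $\Gamma$.

\smallskip
\noindent\emph{The exponent.}
Let $h\in\HH(P')$ with $\norm h\le1$, and put $U_j:=\{a_i^l:i\in[v],\ l\ne j\}$. By (ii) we have
$U_j\subseteq\cl{P^j}$, so $h(U_j)\le h(P^j)\le\alpha(P)$. By (iii), $U$ generates $P'$. Hence
\eqref{eq:shearer} gives
\[
  (K-1)\,h(P')=(K-1)\,h(U)\le K\alpha(P).
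\]

\smallskip
\noindent\emph{The load.}
Let $C_1,\dots,C_v$ witness the load of $P$. Like all carriers, they avoid $\cl\emptyset$. Independently choose
a uniform $l\in[K]$. Let $C_i'$ be the union of
\begin{itemize}[leftmargin=2.2em]
\item the copies of $C_i$ in $P^j$, for $j\ne l$;
\item the stems of $x_i$ and $a_i^l$;
\item the tracks of $x_i\to x_i^j$ and $x_i^j\to a_i^l$ for $j\ne l$, and the $l$th track of the link (iii)
ending at $x_i$;
\item the track of Step~2, if $i=1$.
\end{itemize}
We check that $C_i'$ is a carrier. For entries inside the copies, the condition is inherited from $C_i$. An
entry that created an element of a chosen stem or track has the preceding element as an argument. For the first
element of a track, the preceding element is $g(x_i)$, $g(x_i^j)$ or $g(a_i^l)$, which lies in $C_i'$. The only
remaining entries with values in $C_i'$ are the redirected ones ending at $x_i$, at $a_i^l$, or at $x_i^j$ with
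$j\ne l$. For each of them, $C_i'$ contains a track together with the element from which it starts.

Clearly $C_i'$ contains $x_i$ and $g(x_i)$, and no other generator. An element outside the copies can lie in
$C_i'$ for at most one index $i$, so its load is at most $1$. An element of $P^j$ is used only when $l\ne j$,
so its load is at most $(1-1/K)w$.
\end{proof}

\begin{theorem}[Interval theorem]
\label{thm:interval}
Let $\Gamma$ be a consistent system in $m$ variables, and let $v\ge m$. The exponents of the presentations of
$\Gamma$ in $v$ variables form a dense subset of $[\beta_v(\Gamma),v]$ that contains $v$.
\end{theorem}

\begin{proof}
All these exponents lie in the interval, so we may assume $\beta_v<v$. Fix $c\in(\beta_v,v]$ and $K\ge2$.
Start from a diagram with exponent less than $c$, and apply Lemma~\ref{lem:dilute} repeatedly. The load is
initially at most $v$. After finitely many steps it is at most $1$, and the exponent is then $v$. The first
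exponent in the sequence that is at least $c$ lies in $[c,\,cK/(K-1)]$. Let $K\to\infty$.
\end{proof}

\section{Percolation on labelled trees}
\label{sec:perc}

It remains to understand the left endpoints $\beta_v$.

\subsection{The tree inequality}

A \emph{$v$-labelled tree} is a finite rooted tree whose leaves carry labels from $[v]$. Labels may repeat, and
a single vertex counts as a leaf. Given numbers $b_k\ge1$, declare each internal vertex with $k$ children
\emph{open} with probability $1/b_k$, independently. A vertex is \emph{reached} if all its proper ancestors
are open. Let $R_\tau\subseteq[v]$ be the set of labels on the reached leaves of the tree $\tau$.

\begin{definition}[Admissible sequence]
A sequence $(b_v)_{v\ge1}$ of reals $b_v\ge1$ is \emph{admissible} if, for every $v$ and every $v$-labelled
tree $\tau$,
\begin{equation}\label{eq:tree}
  \E|R_\tau|\le\frac v{b_v}.
\end{equation}
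\end{definition}

The star with $v$ differently labelled leaves gives equality in \eqref{eq:tree}. So admissibility says that no
tree does better than the star. A single leaf gives $b_v\le v$, and a star with $v+1$ leaves using all $v$
labels gives $b_v\le b_{v+1}$.

\begin{proposition}[Tree inequality]
\label{prop:tree}
The profile of a consistent system is admissible.
\end{proposition}

\begin{proof}
Use the opening probabilities $1/\beta_k$, and write $x_R=\{x_i:i\in R\}$. We first prove, by induction on
$\tau$, that
\begin{equation}\label{eq:induct}
  \E\,h(x_{R_\tau})\le\norm h\qquad\text{for every }h\in\HH(F_v).
\end{equation}
Note that $\norm h\le h(\bx)<\infty$. The claim is clear for a single leaf.

Suppose that the root has $k$ subtrees, with independent label sets $R_1,\dots,R_k$. Fix $h$ and $\eta>0$. We
choose $a_1,\dots,a_k\in F_v$ in turn, and put
\[
  \Phi_j:=\E\,h\bigl(\{a_1,\dots,a_j\}\cup x_{R_{j+1}\cup\dots\cup R_k}\bigr)\qquad(0\le j\le k).
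\]
Given $a_1,\dots,a_{j-1}$, the function
\[
  h_j(S):=\E\,h\bigl(S\bigm|\{a_1,\dots,a_{j-1}\}\cup x_{R_{j+1}\cup\dots\cup R_k}\bigr)
\]
is an average of conditionings of $h$, so it lies in $\HH(F_v)$. By the induction hypothesis for the $j$th
subtree, some $a_j$ has $h_j(a_j)\ge\E\,h_j(x_{R_j})-\eta$. By independence,
\[
  \Phi_j-\Phi_{j-1}=h_j(a_j)-\E\,h_j(x_{R_j})\ge-\eta .
\]
Proposition~\ref{prop:constant}(a) now gives
\[
  \Phi_0\le h(a_1,\dots,a_k)+k\eta\le\beta_k\norm h+k\eta .
\]
The root is open with probability $1/\beta_k$, so $\E\,h(x_{R_\tau})=\Phi_0/\beta_k$. Letting $\eta\to0$
proves \eqref{eq:induct}.

Take $h$ from Proposition~\ref{prop:constant}(b), and average \eqref{eq:induct} over all permutations of the
labels. By \eqref{eq:shearer}, the average of $h(x_R)$ over the sets $R$ of size $r$ is at least
$(r/v)h(\bx)$. Hence $\beta_v\,\E|R_\tau|/v\le1$.
\end{proof}

\subsection{The survival probability}

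Let $m\ge2$ and $1\le b<m$. The function
\[
  \phi(p):=\frac{1-(1-p)^m}{b}
\]
is increasing and strictly concave on $[0,1]$, with $\phi(0)=0$, $\phi'(0)>1$ and $\phi(1)\le1$. So it has a
unique fixed point $\theta=\theta(m,b)$ in $(0,1]$, and its iterates converge to $\theta$ from every $p>0$.
This is the probability that the root of the infinite $m$-ary tree lies on an infinite open path when vertices
are open with probability $1/b$.

\begin{lemma}[Regular trees]
\label{lem:regular}
Consider the $v$-labelled trees in which every internal vertex has $m$ children and is open with probability
$1/b$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item For every $\eta>0$, some such tree has $\PP(i\in R_\tau)\ge\theta-\eta$ for all $i\in[v]$.
\item Every such tree has $\E|R_\tau|/v\le\theta/\bigl(1-(1-\theta)^v\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Start with a tree that contains every label. Joining $m$ copies under a new root replaces each probability
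$p=\PP(i\in R_\tau)$ by $\phi(p)$. Iterate.

(b) We use Harris's inequality \cite{Harris}: increasing events $E_1,\dots,E_k$ in independent bits satisfy
\begin{equation}\label{eq:harris}
  \PP(E_1\cup\dots\cup E_k)\le1-\prod_{j=1}^k\bigl(1-\PP(E_j)\bigr).
\end{equation}
Mark each label independently with probability $\theta$. By induction on $\tau$, using \eqref{eq:harris} and
$\phi(\theta)=\theta$, the set $R_\tau$ contains a marked label with probability at most $\theta$. By
concavity,
\[
  \theta\ge\E\bigl[1-(1-\theta)^{|R_\tau|}\bigr]\ge\frac{\E|R_\tau|}{v}\bigl(1-(1-\theta)^v\bigr).\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:bounded}
If $(b_v)$ is admissible and $b_m\le b<m$, then $b_v\le1/\theta(m,b)$ for all $v$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:tree} to the trees of Lemma~\ref{lem:regular}(a). Raising the opening probability from $1/b$ to
$1/b_m$ can only increase $\E|R_\tau|$.
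\end{proof}

\section{Extremal systems}
\label{sec:extremal}

We now construct systems for which no set of consequences does appreciably better than the trees.

Let $\KK$ be a finite nonempty set of arities, and let $c=(c_k)_{k\in\KK}$ be rationals with $1<c_k<k$. Define
\[
  \rho_v(c):=\sup_\tau\frac{\E|R_\tau|}{v}.
\]
The supremum is over the $v$-labelled trees in which each internal vertex has a number $k\in\KK$ of children
and is open with probability $1/c_k$.

\subsection{The identities}

Let $K$ be a positive integer such that every $\ell_k:=K/c_k$ is an integer. For $k\in\KK$, let $\Gamma_k$ be
the following system in $\bx=(x_1,\dots,x_k)$:
\begin{equation}\label{eq:extremal}
  \mathsf e_{j,J}\bigl(\mathsf u_j(\bx)\bigr)=\mathsf a_J(\bx)\quad(j\in J),
  \qquad
  \mathsf d_i\bigl((\mathsf a_J(\bx))_J\bigr)=x_i\quad(i\in[k]).
\end{equation}
Here $J$ ranges over the $\ell_k$-element subsets of $[K]$. Different values of $k$ use disjoint sets of
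symbols. In words, the input is cut into pieces $\mathsf a_J$, and the piece indexed by $J$ can be read from
each $\mathsf u_j$ with $j\in J$.

\begin{lemma}
\label{lem:exact}
As a system in $k$ variables, $\Gamma_k$ has exponent $c_k$.
\end{lemma}

\begin{proof}
The elements of the normal form are the $x_i$, $\mathsf u_j$ and $\mathsf a_J$. The pieces $\mathsf a_J$
generate it, and $\mathsf u_j$ determines all the pieces with $J\ni j$. So \eqref{eq:shearer} and
Lemma~\ref{lem:entropy} give $\alpha(\Gamma_k)\le K/\ell_k$.

For uniform $i$ and $J$, the set $C=\{x_i,\mathsf a_J\}\cup\{\mathsf u_j:j\in J\}$ is a random carrier. It
contains each element with probability at most $1/c_k$. Thus $c_kh_C$ gives the matching lower bound.
\end{proof}

\subsection{A lower bound for all presentations}

\begin{proposition}[Extremal systems]
\label{prop:extremal}
Let $\varepsilon>0$. If $K$ is large enough in terms of $c$ and $\varepsilon$, then
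$\Gamma:=\bigcup_{k\in\KK}\Gamma_k$ is consistent and
\[
  \beta_v(\Gamma)\ge\frac1{\rho_v(c)+\varepsilon}\qquad\text{for all }v\ge1.
\]
\end{proposition}

\begin{proof}
Put $M:=\max\KK$, $p_0:=\theta(M,c_M)/2$ and $\sigma:=\min_k(1-1/c_k)>0$. Choose integers $L$, then $D$, and
then $K>Q:=M^D$, so that
\begin{equation}\label{eq:constants}
  (1-p_0)^L\le\frac\varepsilon3,\qquad
  \frac{\sigma^{-L}}{D}\le\frac\varepsilon3,\qquad
  \frac{Q^2}{K-Q}\le\frac\varepsilon3 .
\end{equation}
These choices do not depend on $v$. Now fix $v$.

\smallskip
\noindent\emph{Step 1: a model.}
Let $B$ be the set of terms built from $x_1,\dots,x_v$ using only the symbols $\mathsf u_j$ and $\mathsf a_J$
of the systems $\Gamma_k$. These symbols act on $B$ by forming terms. For $\bt\in B^k$, let
$\mathsf e_{j,J}$ send $\mathsf u_j(\bt)$ to $\mathsf a_J(\bt)$, and let $\mathsf d_i$ send
$(\mathsf a_J(\bt))_J$ to $t_i$. On all other inputs let these operations return their first argument. Then
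$B$ is an infinite model of $\Gamma$.

\smallskip
\noindent\emph{Step 2: a random carrier.}
Choose a uniform $I\in[v]$. For each $k\in\KK$ and $\bt\in B^k$, choose a uniform $\ell_k$-subset
$J_\bt\subseteq[K]$. All choices are independent. Define $C\subseteq B$ recursively by
\begin{align*}
  x_i\in C&\iff i=I,\\
  \mathsf u_j(\bt)\in C&\iff j\in J_\bt\text{ and some }t_i\in C,\\
  \mathsf a_J(\bt)\in C&\iff J=J_\bt\text{ and some }t_i\in C.
\end{align*}
If $\mathsf a_J(\bt)\in C$ and $j\in J$, then $\mathsf u_j(\bt)\in C$. If $t_i\in C$, then
$\mathsf a_{J_\bt}(\bt)\in C$. The carrier condition is immediate for all other entries, so $C$ is a carrier.
We have $h_C(x_1,\dots,x_v)=1$. By Proposition~\ref{prop:constant}(a), it suffices to show that
\begin{equation}\label{eq:goal}
  \PP(t\in C)\le\rho_v(c)+\varepsilon\qquad\text{for every }t\in B.
\end{equation}

\smallskip
\noindent\emph{Step 3: comparison with percolation at bounded depth.}
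Fix $t$, and view its syntax tree $\tau$ as a $v$-labelled tree. Give a vertex with subterm $\mathsf u_j(\bt)$
the \emph{key} $(\bt,j)$, and a vertex with subterm $\mathsf a_J(\bt)$ the key $(\bt,\min J)$. Call a vertex
with key $(\bt,j)$ open if $j\in J_\bt$. A vertex with $k$ children is then open with probability $1/c_k$, but
the states are dependent.

We compare $\PP$ with two laws that have the same marginals. Under $\PP'$ there is one independent coin for
each key. Under $\PP''$ there is one independent coin for each internal vertex. Under both laws, $I$ remains
uniform and independent of the states.

For $0\le d<D$, let $E_d$ be the event that some internal vertex at depth $d$ is reached, or that some leaf
labelled $I$ at depth at most $d$ is reached. If $t\in C$, then a leaf labelled $I$ is reached, so $E_d$
occurs.

The event $E_d$ involves at most $Q$ keys. Reveal their states one at a time under $\PP$. Given the earlier
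states, the next key is open with probability $(\ell_k-r')/(K-r)$ for some $0\le r'\le r<Q$. This differs from
$\ell_k/K$ by at most $Q/(K-Q)$. Coupling the two laws step by step gives
$\PP(E_d)\le\PP'(E_d)+\varepsilon/3$.

Next fix $I$. For a vertex $z$ of depth at most $d$, let $q'_z$ and $q''_z$ be the probabilities, under $\PP'$
and $\PP''$, that one of the targets defining $E_d$ is reached when we start from $z$. At leaves and at depth
$d$ these numbers agree. Let $z$ be an internal vertex of smaller depth, with children $z_1,\dots,z_k$. Its key
does not occur below it, since the argument tuples below it consist of shallower terms. Hence
\eqref{eq:harris} gives
\[
  q'_z\le\frac1{c_k}\Bigl(1-\prod_{j=1}^k(1-q'_{z_j})\Bigr),
\]
and the same relation holds with equality for $q''$. By induction $q'_z\le q''_z$. Altogether,
\begin{equation}\label{eq:compare}
  \PP(t\in C)\le\PP''(E_d)+\frac\varepsilon3\qquad(0\le d<D).
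\end{equation}

\smallskip
\noindent\emph{Step 4: choosing the depth.}
Work under $\PP''$. Let $Z_d$ be the number of reached internal vertices at depth $d$. Consider the event that
$Z_d>0$ and all these vertices are closed. It has probability at least $\sigma^L\,\PP''(0<Z_d\le L)$, and
these events are disjoint for different $d$. By \eqref{eq:constants}, some $d<D$ therefore satisfies
$\PP''(0<Z_d\le L)\le\varepsilon/3$.

By Lemma~\ref{lem:regular}(a), some $M$-ary $v$-labelled tree $\tau_0$ reaches each label with probability at
least $p_0$. Form $\tau'$ from $\tau$ by replacing the subtree at each internal vertex of depth $d$ with a copy
of $\tau_0$. Keep the coins at depths less than $d$, and use fresh coins in the copies. If $E_d$ occurs but
$I\notin R_{\tau'}$, then $Z_d>0$ and all $Z_d$ reached copies miss $I$. Hence
\[
  \PP''(E_d)\le\frac{\E|R_{\tau'}|}{v}+\PP''(0<Z_d\le L)+(1-p_0)^L\le\rho_v(c)+\frac{2\varepsilon}3 .
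\]
Together with \eqref{eq:compare}, this proves \eqref{eq:goal}.
\end{proof}

\section{The dichotomy and the profile theorem}
\label{sec:main}

We first determine what one exponent implies about the others. The description of whole profiles follows.

\begin{theorem}[Sharp dichotomy]
\label{thm:dichotomy}
A consistent system either has $\beta_v=v$ for all $v$ or has a bounded profile. Moreover, let $m\ge2$,
$1\le b<m$ and $\theta=\theta(m,b)$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item If $\Gamma$ is a consistent system in $m$ variables with $\alpha(\Gamma)\le b$, then
\[
  \beta_v(\Gamma)\le\frac1\theta\le\frac{\binom m2}{m-b}\qquad\text{for all }v.
\]
\item Suppose that $b>1$ is rational. Let $B_v$ be the supremum of $\beta_v(\Gamma)$ over the consistent
systems in $m$ variables with exponent $b$. Then $B_v=1/\rho_v(c)$, where $\KK=\{m\}$ and $c_m=b$, and
\[
  \frac{1-(1-\theta)^v}{\theta}\le B_v\le\frac1\theta .
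\]
In particular, the constant $1/\theta$ in \textup{(a)} cannot be lowered.
\end{enumerate}
\end{theorem}

\begin{proof}
The dichotomy and the first inequality in (a) follow from Proposition~\ref{prop:tree} and
Corollary~\ref{cor:bounded}. The second inequality follows from
$b\theta=1-(1-\theta)^m\ge m\theta-\binom m2\theta^2$.

For (b), every system in question has $\beta_m\le b$, so Proposition~\ref{prop:tree} gives
$\rho_v(c)\le1/\beta_v$. Thus $B_v\le1/\rho_v(c)$. Lemma~\ref{lem:exact} and
Proposition~\ref{prop:extremal} give the reverse inequality. The displayed bounds are
Lemma~\ref{lem:regular}.
\end{proof}

For $m=2$ the optimal constant is $1/(2-b)$.

\begin{theorem}[Profile theorem]
\label{thm:profile}
For a sequence $(b_v)_{v\ge1}$ of reals $b_v\ge1$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.6em]
\item The sequence is admissible.
\item For every $\varepsilon>0$ there is a consistent finite system $\Gamma$ with
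$|\beta_v(\Gamma)-b_v|\le\varepsilon$ for all $v\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each inequality \eqref{eq:tree} depends continuously on finitely many terms of the sequence. So (ii) implies
(i) by Proposition~\ref{prop:tree}.

Assume (i). If $b_v=v$ for all $v$, take any system with a nontrivial finite model. Otherwise
Corollary~\ref{cor:bounded} shows that the nondecreasing sequence $(b_v)$ has a finite limit $b_\infty$. Fix
$\eta>0$. For fixed $b$, the fixed-point equation gives $\theta(M,b)\to1/b$ as $M\to\infty$. So we can choose
an integer $M>b_\infty+\eta$ with
\[
  b_M\ge b_\infty-\eta,\qquad \frac1{\theta(M,b_\infty+\eta)}\le b_\infty+2\eta .
\]
Let $\KK:=\{k\le M:b_k<k\}$, which contains $M$. For $k\in\KK$ choose a rational $c_k$ with
$b_k<c_k<\min\{k,b_k+\eta\}$. Let $\Gamma$ be given by Proposition~\ref{prop:extremal} with error $\eta$.

\smallskip
\noindent\emph{Lower bound.}
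Since $c_k>b_k$, admissibility gives $\rho_v(c)\le1/b_v$. Hence, for all $v$,
\[
  \beta_v\ge\frac{b_v}{1+\eta b_v}\ge b_v-\eta b_\infty^2 .
\]

\smallskip
\noindent\emph{Upper bound.}
If $v\in\KK$, then $\beta_v\le c_v<b_v+\eta$ by Lemma~\ref{lem:exact}. For the other $v\le M$ we have
$\beta_v\le v=b_v$. Finally, $\beta_M\le b_\infty+\eta$. So for $v>M$, Corollary~\ref{cor:bounded} gives
$\beta_v\le b_\infty+2\eta\le b_v+3\eta$.

Taking $\eta$ small proves (ii).
\end{proof}

\begin{remark}
For every real $r\ge1$ the sequence $b_v=\min\{v,r\}$ is admissible. Indeed, a root with at least $r$ children
gives $\E|R_\tau|\le v/r$, and a root with fewer children gives at most the average over its subtrees. In
contrast, no profile can grow like $v/2$, $\sqrt v$ or $\log v$.
\end{remark}

\section{Applications and case studies}
\label{sec:cases}

\subsection{The five-cycle}

The diversified five-cycle instance of \cite{Riis}, written in three variables, is
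\[
  f_3(f_1(z,x),y)=x,\qquad f_4(x,f_2(y,z))=y,\qquad f_5(f_2(y,z),f_1(z,x))=z.
\]
Its exponent is $5/2$ \cite[Theorem~8.1]{Riis}. It is consistent, since $f_1$ and $f_2$ can be pairing
functions on $\mathbb N$. For $m=3$ and $b=5/2$, the equation for $\theta$ is $\theta^2-3\theta+\frac12=0$,
which gives $1/\theta=3+\sqrt7$.

By Theorems~\ref{thm:interval} and~\ref{thm:dichotomy}, every number in $[5/2,3]$ is a limit of exponents of
three-variable presentations of these identities. For each $v\ge6$, every number in $[3+\sqrt7,\,v]$ is a limit
of exponents of $v$-variable presentations.

\subsection{Steiner quasigroups on Boolean groups}

A system with a nontrivial finite model has $\beta_v=v$ for all $v$. The converse fails, so changing the
presentation cannot always make the exponent reveal that finite models are absent.

Let $\Gamma_{\mathrm{SB}}$ consist of the axioms for an abelian group $(A,+,0)$ with $x+x=0$, together with the
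Steiner identities $f(x,x)=x$, $f(x,y)=f(y,x)$ and $f(x,f(x,y))=y$.

\begin{proposition}
The system $\Gamma_{\mathrm{SB}}$ is consistent and has no nontrivial finite model. Every system $\Delta$ in
$v$ variables that it implies satisfies $S_n(\Delta)\ge n^v-O_\Delta(n^{v-1})$ when $n$ is a power of two. In
particular, $\beta_v(\Gamma_{\mathrm{SB}})=v$ for all $v$.
\end{proposition}

\begin{proof}
A countably infinite set carries both structures. The order of a finite model is a power of two, and it is odd
because it is the order of a Steiner triple system.

By completeness of equational logic, $\Delta$ follows, by replacing equals with equals, from finitely many
instances of the axioms at terms in $x_1,\dots,x_v$. Let $T$ be the set of subterms of these instances.

Let $A$ be the $\mathbb F_2$-vector space of size $n\ge2|T|$. Put $f_0(a,a)=a$, and $f_0(a,a')=a+a'$ for
$a\ne a'$. This is a Steiner quasigroup on $A\setminus\{0\}$. Take a uniformly random permutation $\psi$ of
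$A$, and set $f(a,a'):=\psi^{-1}f_0(\psi a,\psi a')$. An assignment solves $\Delta$ provided that no term of
$T$ takes the value $\psi^{-1}(0)$.

Fix an assignment and evaluate $T$ from the leaves upwards, revealing $\psi$ at each value obtained. Suppose
that all images so far are nonzero. A term headed by $f$ then has nonzero image. The value of any other term is
determined by the earlier values. Its image is either already known, or is uniform on at least $n-|T|$ unused
points. So the assignment fails with probability at most $|T|/(n-|T|)$. Average over the assignments.
\end{proof}

\subsection{Deciding the alternative}

\begin{proposition}
No algorithm distinguishes, among consistent systems in two variables, those with $\beta_v=v$ for all $v$ from
those with $\beta_v=1$ for all $v$.
\end{proposition}

\begin{proof}
By the Novikov--Boone theorem, some finitely presented group $G$ has unsolvable word problem
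\cite[Chapter~12]{Rotman}. Given a word $w$, take the finitely many unary identities that define an action of
$G$. Add a constant $o$, further symbols $l,r,p$, and the identities
\[
  l(p(o,x,y))=x,\qquad r(p(wo,x,y))=y.
\]
The trivial action on $\mathbb N$, with a pairing function, shows that this system is consistent.

If $w=1$ in $G$, the system implies \eqref{eq:pair} with $p(o,x,y)$ in place of $p(x,y)$. Thus $\beta_2=1$.
Since $\theta(2,1)=1$, Corollary~\ref{cor:bounded} gives $\beta_v=1$ for all $v$.

If $w\ne1$, let $G$ act on $G\times\{0,\dots,v\}$ by left multiplication, and put $o=(1,0)$. Let $l$ and $r$ be
the identity. Let $p(z,x,y)$ be $x$ if $z=o$, and $y$ otherwise. This is a model, and the sets $G\times\{i\}$
with $i\in[v]$ are disjoint carriers. So $\beta_v=v$ by Proposition~\ref{prop:constant}(c).
\end{proof}

\section{Conclusion and further directions}

For a consistent system with at most $v$ variables, the exponents of its $v$-variable presentations have
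closure $[\beta_v,v]$. The left endpoints obey the tree inequality and, up to uniform approximation, no other
constraint. Three questions remain open.

\begin{enumerate}[leftmargin=2.2em]
\item \textbf{Exact profiles.} There are only countably many profiles, so the approximation in
Theorem~\ref{thm:profile} cannot be removed. Which admissible sequences occur exactly? When is $\beta_v$
attained by a presentation?
\item \textbf{Short presentations.} We have not bounded the sizes of the presentations. If the profile of
$\Gamma$ is bounded, does $\Gamma$ have $v$-variable presentations with bounded exponent and polynomially many
subterms?
\item \textbf{Densities.} When $\beta_v=v$, the finer quantity is $S_n(\Delta)/n^v$. Does it admit a similar
classification as $\Delta$ ranges over the presentations?
\end{enumerate}

\begin{thebibliography}{DGGW18}

\bibitem[BGS17]{BGS}
M.~Braverman, S.~Garg and A.~Schvartzman.
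Coding in undirected graphs is either very helpful or not helpful at all.
ITCS 2017. arXiv:1608.06545.

\bibitem[BKL11]{BKL}
A.~Blasiak, R.~Kleinberg and E.~Lubetzky.
Lexicographic products and the power of non-linear network coding.
FOCS 2011. arXiv:1108.2489.

\bibitem[CGFS86]{CGFS}
F.~R.~K. Chung, R.~L. Graham, P.~Frankl and J.~B. Shearer.
Some intersection theorems for ordered sets and graphs.
\emph{J. Combin. Theory Ser. A} 43 (1986).

\bibitem[CY02]{CY}
T.~H. Chan and R.~W. Yeung.
On a relation between information inequalities and group theory.
\emph{IEEE Trans. Inform. Theory} 48 (2002).

\bibitem[DGGW18]{DGGW}
Z.~Dvir, S.~Gopi, Y.~Gu and A.~Wigderson.
Spanoids -- an abstraction of spanning structures, and a barrier for LCCs.
arXiv:1809.10372, 2018.

\bibitem[GH76]{GH}
K.~R. Goodearl and D.~Handelman.
Rank functions and $K_0$ of regular rings.
\emph{J. Pure Appl. Algebra} 7 (1976).

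\bibitem[GT17]{GT}
T.~Gogacz and S.~Toru\'nczyk.
Entropy bounds for conjunctive queries with functional dependencies.
ICDT 2017.

\bibitem[Har60]{Harris}
T.~E. Harris.
A lower bound for the critical probability in a certain percolation process.
\emph{Proc. Cambridge Philos. Soc.} 56 (1960).

\bibitem[JT61]{JT}
B.~J\'onsson and A.~Tarski.
On two properties of free algebras.
\emph{Math. Scand.} 9 (1961).

\bibitem[Lov14]{Lovett}
S.~Lovett.
Linear codes cannot approximate the network capacity within any constant factor.
ECCC Report TR14-141, 2014.

\bibitem[Rii26a]{Riis}
S.~Riis.
Term Coding: An entropic framework for extremal combinatorics and the guessing-number sandwich theorem.
arXiv:2601.16614, 2026. Numbering refers to the revised version.

\bibitem[Rii26b]{Riis2}
S.~Riis.
Term Coding and dispersion: Exact and asymptotic decision problems.
arXiv:2602.08110, 2026.

\bibitem[Rot95]{Rotman}
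J.~J. Rotman.
\emph{An Introduction to the Theory of Groups}, 4th edition.
Springer, 1995.

\bibitem[ZY97]{ZY}
Z.~Zhang and R.~W. Yeung.
A non-Shannon-type conditional inequality of information quantities.
\emph{IEEE Trans. Inform. Theory} 43 (1997).

\end{thebibliography}

\end{document}
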